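# Almost Every Influenced Triangle Is Homologous in Large Independent Cascades over Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangle influence maximization seeks $k$ seeds that maximize the expected weight $\Gamma$ of influenced triangles. Because $\Gamma$ is not submodular, Hu, Zheng and Lian introduced a submodular lower bound $\Gamma^{\mathcal H}$, which counts only *homologous* triangles, those reached entirely by one seed. We ask how much this bound discards. For the independent cascade model with symmetric probabilities, we prove that every network and every set of $k$ seeds satisfy

$$\Gamma-\Gamma^{\mathcal H}\le 6\sqrt{\kappa k\Gamma}.$$

Here $\kappa$ is the largest ratio of the triangle weight on an edge to the square of that edge's probability. The bound is tight up to a constant factor and extends to cliques of any fixed size. It gives a randomized polynomial-time $(1-1/\mathrm e-o(1))$-approximation whenever the optimum is much larger than $\kappa k$.

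Symmetry cannot be relaxed. Suppose opposite arcs may differ by any fixed factor above 1, and triangle arcs have a fixed probability $p<1/3$. Then approximating the optimum within $9p^2+\epsilon$ is NP-hard, even when it exceeds any fixed multiple of $\kappa k$.

## 1 INTRODUCTION

Influence maximization (IM) [11] selects seed users so that a cascade reaches as many nodes as possible. Many applications instead value structures among the influenced users, such as edges [18], triangles [8] and other motifs [19]. These objectives are not submodular. They are usually handled by Sandwich Approximation [13], which optimizes submodular bounds and loses a data-dependent factor.

For triangles, Hu, Zheng and Lian [8] obtain their lower bound by ignoring every triangle that needs more than one seed. Their guarantee contains the ratio $\Gamma^{\mathcal H}(S^*)/\Gamma(S^*)$ at the unknown optimum $S^*$, and they give no a priori bound on it. We therefore study the following question: *how many influenced triangles can actually depend on cooperation between seeds?*

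### 1.1 Motivating Examples

**Small cascades.** Take disjoint triangles whose arcs have a small probability $p$, and seed all their nodes. Every triangle is influenced, but only a $\Theta(p^2)$ fraction is homologous. This matches the elementary bound $\Gamma^{\mathcal H}\ge p^2\Gamma$.

**Large cascades.** Now let three seeds each start a large cascade. One might expect the three cascades to meet along a large interface and reproduce the first example there. We show that this can happen with arbitrarily slight asymmetry, but not with symmetric probabilities, where cascades with a large common interface merge.

### 1.2 Challenges and Our Contributions

The merging of large clusters is classical in percolation [1], but its usual quantitative forms [9] concern transitive graphs and random marks. We need arbitrary networks and adversarial seeds. A second difficulty is that the error must be measured against influenced *triangles*, which can be far rarer than influenced nodes. We adapt the argument of [1] to the first difficulty and an inequality of Gladkov [7] to the second.

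Our contributions are as follows. Unless stated otherwise, they concern the independent cascade model.

- We prove the square-root bound for all symmetric networks, and extend it to cliques (Theorem 1). For unit weights we also give a bound that needs only a lower bound on the probabilities, with no dependence on degrees (Theorem 2).
- On a symmetric network with $m$ edges and $n$ nodes, greedy coverage of $O(m\log n)$ samples achieves value $(1-1/\mathrm e)\mathrm{OPT}-12\sqrt{\kappa k\,\mathrm{OPT}}$ with high probability (Theorem 3).
- We show that the square-root bound is tight for every order of magnitude of $\kappa\ge1$ and of $\Gamma/(\kappa k)\ge1$ (Theorem 4).
- We prove that slight asymmetry makes a ratio of $9p^2+\epsilon$ NP-hard, even for large cascades (Theorem 5).

## 2 PROBLEM DEFINITION

### 2.1 Preliminaries

In the *independent cascade* (IC) model, each arc $(u,v)$ is live independently with probability $p(u,v)$. A node is *influenced* if some seed reaches it by a live path, possibly of length zero.

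**Definition 1.** *(Triangle Spreads [8]).* Each triangle $\tau$ has a weight $\omega_\tau\ge0$. It is *influenced* if its three nodes are influenced, and *homologous* if one seed reaches all three. We write $\Gamma(S)$ and $\Gamma^{\mathcal H}(S)$ for the expected weights of influenced and of homologous triangles.

**Definition 2.** *(Symmetric Network).* A network is *symmetric* if it arises from a finite undirected graph $G=(V,E)$ by giving both arcs of each edge $e$ the same probability $p_e\in(0,1]$. The two arcs remain independent.

Uniform IC on an undirected graph is symmetric. The weights $1/\text{in-degree}(v)$ used in the experiments of [8] generally are not.

Our proofs use *bond percolation* on $G$, in which each undirected edge $e$ is open independently with probability $p_e$. The connected components of the open edges are *clusters*. A cluster is *seeded* if it meets $S$, and $W$ denotes the union of the seeded clusters. We use Harris's inequality, which says that increasing events are positively correlated.

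**Table 1: Symbols. Here $e=uv$, and probabilities refer to percolation.**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ \Omega$ | number of nodes, number of edges, total triangle weight |
| $\omega_e$ | total weight of the triangles containing $e$ |
| $a_v,\ a_e$ | $\Pr[v\in W]$ and $\max(a_u,a_v)$ |
| $\rho_e$ | probability that $u,v$ lie in one cluster, so $\rho_e\ge p_e$ |
| $\theta_e$ | probability that $u,v$ lie in two different seeded clusters |
| $g_\tau$ | $\Pr[\tau\subseteq W]$ |
| $d_\tau$ | probability that $\tau\subseteq W$ and $\tau$ meets at least two clusters |

If $a_e=0$ then $\theta_e=0$, and we read quotients of the two as zero.

### 2.2 Problem Statement

**Problem Statement 1.** *(General Triangle IM, GΔIM [8]).* Find a set of $k$ seeds maximizing $\Gamma$. We denote the optimal value by $\mathrm{OPT}$.

When every edge is present in both directions, *triangular stability maximization* (TSM) [8] is the case $\omega_\tau=1$.

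**Definition 3.** *(Local Scale).* The local scale is $\kappa=\max_e\omega_e/p_e^2$, where the maximum is over edges that lie in triangles.

For example, TSM on a large piece of the triangular lattice with $p_e=1/2$ has $\kappa=8$, whatever the size of the piece. All these definitions also apply to weighted $r$-cliques. The case $r=2$ is activity maximization [18].

## 3 THEORETICAL FOUNDATION

Throughout this section, the network is symmetric, the model is IC, and $|S|=k$.

### 3.1 From Cascades to Clusters

The first lemma uses a classical coupling (see [14]). Homology depends on the joint law of the sets reached by different seeds, which the coupling does not preserve. We therefore obtain only an inequality for it.

**Lemma 1.** *A clique $\tau$ is influenced with probability $g_\tau$. It is influenced but not homologous with probability at most $d_\tau$.*

**Proof.** Order the seeds as $s_1,\dots,s_k$, and let $R_i$ be the set reached from the first $i$ of them. To reveal $R_i$, add $s_i$ to $R_{i-1}$ and repeatedly test an untested edge leaving the current set. In IC, test its outward arc. Each edge is tested at most once, so $(R_1,\dots,R_k)$ has the same law in IC and in percolation. This proves the first claim.

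Consider the event that some $R_i$ meets $\tau$ and the first such $R_i$ contains $\tau$. In percolation, this says exactly that $\tau$ lies in one seeded cluster. In IC, it implies that $s_i$ reaches all of $\tau$, because the earlier seeds reach none of it. □

### 3.2 Edges Between Seeded Clusters

The cancellation in Equation (2) below is that of Aizenman, Kesten and Newman [1]. We replace their use of transitivity by one exponential moment bound per seed.

**Lemma 2.** $\displaystyle\sum_{e\in E}\frac{p_e\theta_e^2}{a_e}\le\frac{3k}{2}.$

**Proof.** Let $\xi_e$ be the indicator that $e$ is open, and put

$$c_e=\frac{p_e\theta_e}{2a_e},\qquad X_e=c_e\Big(1-\frac{\xi_e}{p_e}\Big),\qquad Y_e=\frac{c_e^2}{2p_e}.$$

Then $\mathbb E X_e=0$. Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$,

$$\mathbb E\exp(X_e)\le\exp(c_e)(1-c_e+Y_e)\le\exp(Y_e).$$

For a node set $U$, let $X(U)$ and $Y(U)$ be the sums over edges with at least one endpoint in $U$.

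Explore the cluster $C_s$ of a seed $s$, revealing one at a time all edges that touch it. The exponential of the running sum of $X_e-Y_e$ is a supermartingale, so $\mathbb E\exp(X(C_s)-Y(C_s))\le1$. Every seeded cluster is some $C_s$, and $y\le\exp(y-1)$ for all real $y$. Hence

$$\mathbb E\sum_{C\text{ seeded}}\big(X(C)-Y(C)\big)\le k/\mathrm e.\tag{1}$$

Exploring from all seeds together gives $\mathbb EX(W)=0$. The sum $\sum_C X(C)$ differs from $X(W)$ only in counting twice each edge that joins two seeded clusters. Such an edge is closed, so $X_e=c_e$ on it. Therefore

$$\mathbb E\sum_{C\text{ seeded}}X(C)=\sum_e c_e\theta_e.\tag{2}$$

The expected number of seeded clusters touching $e$ is at most $2a_e$. Combining this with (1) and (2),

$$\sum_e\frac{p_e\theta_e^2}{4a_e}=\sum_e(c_e\theta_e-2a_eY_e)\le k/\mathrm e.$$

Finally, $4/\mathrm e<3/2$. □

### 3.3 From Edges to Triangles

The bound $d_\tau\le\sum_{e\subset\tau}\theta_e$ would lose a power of the edge probabilities. To avoid this loss we use the following inequality. A *witness* for an increasing event is a set of open edges that forces the event.

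**Fact** (Gladkov [7, Theorem 4.3]). *Let a decision tree adaptively reveal a set $Q$ of edges of a percolation configuration $\xi$ on a finite graph. Obtain $\xi'$ by keeping the edges in $Q$ and independently resampling all the others. Let $A$ and $B$ be increasing events. The probability that $A$ has a witness $I$ in $\xi$ and $B$ has a witness $J$ in $\xi'$ with $I\cap J\cap Q=\emptyset$ is at most $\Pr[A]\Pr[B]$.*

For a nonempty node set $U$, let $\pi(U)$ be the probability that $U$ lies in one cluster after $S$ is contracted to a single node. Put $\beta(U)=1$ if $|U|=1$, and $\beta(U)=\sqrt2$ otherwise. For $|U|=2$ the next lemma follows from [7, Theorem 6.2], and our proof follows the argument given there.

**Lemma 3.** $\displaystyle\Pr[U\subseteq W]\le\beta(U)\sqrt{\pi(U)}\sum_{y\in U}a_y.$

**Proof.** The claim is immediate if $|U|=1$ or $S=\emptyset$. If $U$ meets $S$, then the left side is $\pi(U)$ and the sum is at least 1, so the claim holds again.

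Otherwise, contract $S$ to a node $o$. Let $A$ be the event that $o$ is connected to some node of $U$, and let $F\subseteq A$ be the event that it is connected to all of them.

Run a depth-first search from $o$, revealing only edges to unvisited nodes, and stop upon first visiting a node $y\in U$. The search decides $A$. Let $Q$ be the set of revealed edges, and let $\xi'$ be as in the Fact. Given the search, $\xi$ and $\xi'$ are independent and identically distributed. By Cauchy–Schwarz,

$$\Pr[F]^2\le\Pr[A]\,\Pr[\xi\in F,\ \xi'\in F].\tag{3}$$

On $A$, the final stack of the search is an open path $P$ from $o$ to $y$. Consider either configuration and suppose it lies in $F$. From each $w\in U\setminus\{y\}$, follow an open path toward $o$ up to its first visited node. This part of the path avoids $Q$, because revealed open edges have both endpoints visited. It ends on $P$, because all edges from a node that has left the stack to unvisited nodes were found closed. Choose these paths by a fixed rule, and give $y$ the path of length zero.

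Among the endpoints on $P$ of the paths chosen in $\xi$, let $z$ be the one nearest to $o$. Define $z'$ likewise in $\xi'$. By exchangeability, at the cost of a factor 2 we may assume that $z$ is no farther from $o$ than $z'$. Then:

- the segment $P[o,z]$ and a chosen path ending at $z$ witness $A$ in $\xi$;
- the segment $P[z',y]$ and all the paths chosen in $\xi'$ witness that $U$ is connected in $\xi'$.

These witnesses share no edge of $Q$. By the Fact, the last probability in (3) is at most $2\Pr[A]\,\pi(U)$. Since $\Pr[A]\le\sum_{y\in U}a_y$, the lemma follows. □

For disjoint node sets $U$ and $U'$, let $D(U,U')$ be the event that $U\cup U'\subseteq W$ and no cluster meets both sets. Define

$$z_e=\theta_e/\sqrt{a_e\rho_e}.$$

**Lemma 4.** *For every partition of a clique $\tau$ into nonempty sets $U$ and $U'$,*

$$\Pr[D(U,U')]\le\beta(U)\beta(U')\sqrt{g_\tau}\sum_{x\in U,\,y\in U'}z_{xy}.$$

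**Proof.** Reveal the union $K$ of the clusters meeting $U$. Suppose these clusters are all seeded and avoid $U'$. What remains is percolation on $G-K$ with seeds $S\setminus K$, and deleting $K$ can only decrease $\pi(U')$. Applying Lemma 3 there and averaging gives

$$\Pr[D(U,U')]\le\beta(U')\sqrt{\pi(U')}\sum_{y\in U'}\Pr[D(U,\{y\})].$$

Apply the same inequality to each summand, with the two sets exchanged. This gives

$$\Pr[D(U,U')]\le\beta(U)\beta(U')\sqrt{\pi(U)\pi(U')}\sum_{x\in U,\,y\in U'}\theta_{xy}.\tag{4}$$

Fix $x\in U$ and $y\in U'$. Suppose that $U$ and $U'$ are each connected after contracting $S$, that $x$ is connected to $y$, and that a specified one of $x,y$ lies in $W$. These four increasing events together imply $\tau\subseteq W$. By Harris's inequality,

$$g_\tau\ge\pi(U)\pi(U')\rho_{xy}a_{xy}.$$

Substituting this into each term of (4) proves the lemma. □

### 3.4 The Square-Root Bound

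**Theorem 1.** *Under IC on a symmetric network, every set $S$ of $k$ seeds satisfies*

$$0\le\Gamma(S)-\Gamma^{\mathcal H}(S)\le6\sqrt{\kappa k\,\Gamma(S)}.$$

*For weighted $r$-cliques with $r\ge2$, the same holds with $r2^{r-1}$ in place of 6.*

**Proof.** Homologous cliques are influenced, which gives the first inequality. By Lemma 1, the gap is at most $\sum_\tau\omega_\tau d_\tau$. The event defining $d_\tau$ implies $D(U,U')$ for some bipartition of $\tau$.

A triangle has three bipartitions, and each edge crosses two of them. Lemma 4 therefore gives

$$d_\tau\le\sqrt{8g_\tau}\sum_{e\subset\tau}z_e.$$

Apply Cauchy–Schwarz over the pairs $(\tau,e)$ with $e\subset\tau$:

$$\sum_\tau\omega_\tau d_\tau\le\sqrt{24\,\Gamma(S)}\left(\sum_e\frac{\omega_e}{p_e\rho_e}\cdot\frac{p_e\theta_e^2}{a_e}\right)^{1/2}.\tag{5}$$

Since $\rho_e\ge p_e$, Lemma 2 bounds the inner sum by $3\kappa k/2$. This gives the constant 6.

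In an $r$-clique, each edge crosses $2^{r-2}$ bipartitions, and $\beta(U)\beta(U')\le2$. The same computation gives the constant $2^{r-1}\sqrt{\tfrac32\binom r2}\le r2^{r-1}$. □

Thus the scale $\kappa$ involves only the *square* of the edge probability for every clique size, although connecting an $r$-clique takes $r-1$ edges.

In TSM, $\kappa$ grows with the number of triangles on an edge. This dependence can be removed, because the endpoints of an edge in many triangles are rarely disconnected.

**Theorem 2.** *Consider TSM under IC on a symmetric network whose triangle edges have probability at least $p$. If $|S|=k$ and $x=p^3\Gamma(S)/k\ge1$, then*

$$\Gamma(S)-\Gamma^{\mathcal H}(S)\le9\sqrt{\frac{1+\ln x}{x}}\ \Gamma(S).$$

**Proof.** The endpoints of $e$ are joined by $\omega_e$ edge-disjoint paths of length two, so $1-\rho_e\le\exp(-\omega_ep^2)$. Call $e$ *heavy* if $\omega_ep^2>\ln x$.

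If a heavy edge $e$ crosses a bipartition of $\tau$, Harris's inequality gives

$$\Pr[D(U,U')]\le g_\tau(1-\rho_e)\le g_\tau/x.$$

Such bipartitions contribute at most $3\Gamma(S)/x$ in total.

For any other triangle edge, the inequality $t/(1-\exp(-t))\le1+t$ gives

$$\frac{\omega_e}{p_e\rho_e}\le\frac{1+\ln x}{p^3}.$$

The remaining bipartitions involve only such edges. By the computation in (5), they contribute at most $6\Gamma(S)\sqrt{(1+\ln x)/x}$. Adding the two contributions proves the claim. □

## 4 ALGORITHMIC FRAMEWORK

By Theorems 1 and 2, when cascades are large it suffices to optimize the lower bound. Algorithm 1 does so with the reverse reachable intersection (RRI) sets of [8], which build on reverse influence sampling [3]. The sampling procedure is theirs. The new part is its guarantee for the original objective.

**Algorithm 1: Greedy coverage of RRI sets**

```
Input: a network, a budget k, a sample size N
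1  repeat N times, independently:
2      draw a triangle τ with probability ω_τ / Ω
3      draw the live arcs
4      store the set of nodes that reach all three nodes of τ
5  return k nodes chosen greedily to hit as many stored sets as possible
```

Each sample takes three reverse searches, so the running time is polynomial in the input size and $N$.

**Theorem 3.** *Consider IC on a symmetric network, let $0<\delta<1$, and let $\hat S$ be the output of Algorithm 1. Each of the following holds with probability at least $1-\delta$.*

*(a) If $N\ge m\ln(2n/\delta)$, then*

$$\Gamma(\hat S)\ge(1-1/\mathrm e)\,\mathrm{OPT}-12\sqrt{\kappa k\,\mathrm{OPT}}.$$

*(b) For TSM with triangle probabilities at least $p$, if $x=p^3\mathrm{OPT}/k\ge1$ and $N\ge\Omega\ln(2n/\delta)$, then*

$$\Gamma(\hat S)\ge\Big(1-1/\mathrm e-18\sqrt{(1+\ln x)/x}\Big)\mathrm{OPT}.$$

**Proof.** We may assume $\mathrm{OPT}>0$. Put $\epsilon=6\sqrt{\kappa k/\mathrm{OPT}}$ in case (a), and $\epsilon=9\sqrt{(1+\ln x)/x}$ in case (b). We must prove the ratio $1-1/\mathrm e-2\epsilon$, so we may assume $\epsilon\le1/2$.

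Let $H=\max_{|S|=k}\Gamma^{\mathcal H}(S)$. Applying Theorem 1 or 2 to an optimal set gives $H\ge(1-\epsilon)\mathrm{OPT}$. In case (a), it follows that $H\ge18\kappa k/\epsilon^2$, while $\Omega=\frac13\sum_e\omega_e\le\kappa m/3$. In case (b), it follows that $H\ge40k/\epsilon^2$. In both cases,

$$\frac{\epsilon^2NH}{12\,\Omega}\ge k\ln(2n/\delta).$$

A fixed $k$-set $S$ hits a sample with probability $\Gamma^{\mathcal H}(S)/\Omega\le H/\Omega$. By Bernstein's inequality, the empirical estimate of $\Gamma^{\mathcal H}(S)$ errs by more than $\epsilon H/2$ with probability at most $2\exp(-\epsilon^2NH/(12\Omega))$. A union bound over at most $n^k$ sets shows that all estimates are this accurate with probability at least $1-\delta$.

Greedy is a $(1-1/\mathrm e)$-approximation for maximum coverage. Therefore

$$\Gamma(\hat S)\ge\Gamma^{\mathcal H}(\hat S)\ge(1-1/\mathrm e-\epsilon)H\ge(1-1/\mathrm e-2\epsilon)\mathrm{OPT}.\qquad\square$$

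## 5 ANALYTICAL EVALUATION

We now examine the size of the error term, the symmetry assumption, and the choice of diffusion model.

### 5.1 Quality of the Square-Root Bound

**Theorem 4.** *For all integers $j\ge d\ge5$, there are a symmetric IC network with edge-disjoint unit-weight triangles and a seed set $S$, of some size $k$, such that*

$$\kappa=\Theta(d^2),\qquad\Gamma(S)=\Theta(j^2k),\qquad\Gamma(S)-\Gamma^{\mathcal H}(S)=\Theta(djk).$$

*The implied constants are absolute. In particular, the gap is $\Theta\big(\sqrt{\kappa k\,\Gamma(S)}\big)$.*

**Proof.** Set

$$\gamma=\frac1{6j},\qquad h=\gamma^2,\qquad q=\frac{1-\gamma}{d-1},\qquad\Delta=36j^3.$$

Then $\gamma\le q\le1/4$ and $\Delta h^2=\gamma/6$.

*Construction.* Take a $d$-regular *base* graph whose order is divisible by $\Delta$. Add seeds of degree $\Delta$ so that each base node has exactly one seed neighbor. Pass to a finite covering graph of large girth; every finite graph has such covers. Give the seed edges probability $h$.

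For each base edge $uv$, add a node $w$ with $p_{vw}=1$ and $p_{uv}=p_{uw}=p$, where $(1-p)^2=1-q$. These are the only triangles, and $\kappa=p^{-2}=\Theta(d^2)$.

The gadget transmits between $u$ and $v$ with probability $q$, independently in the two directions. Any seed that reaches $v$ also reaches $w$. We may therefore treat the gadget as one edge of probability $q$, and ask only which seeds reach $u$ and $v$.

*Reduction to a tree.* Give a walk the product of its edge probabilities as its weight. The non-backtracking walks from a base node that use only base edges have total weight $1+dq/\gamma\le3/\gamma$. Passing through a seed contributes a factor of at most $\Delta h^2=\gamma/6$. The product of these two bounds is $1/2$, so the total weight of all non-backtracking walks from a base node is finite.

Hence the probability that a live path of length $R$ ends at $u$ or $v$ tends to zero as $R\to\infty$, uniformly over covers. As the girth grows, the probabilities we need converge uniformly to their values on the universal covering tree.

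*Computation on the tree.* Let $b$ be the probability that $u$ is influenced after the base edge $uv$ is deleted. Then

$$b=1-(1-h)(1-qb)^{d-1}.$$

With $y=h+(1-\gamma)b$, this gives $y-y^2/2\le b\le y$. The upper bound implies $b\le\gamma$, and hence $y\le\gamma$. The lower bound then implies $b\ge\gamma/2$.

A triangle is influenced with probability

$$b^2+2b(1-b)q=\Theta(\gamma/d).$$

It is influenced but not homologous exactly when $u$ and $v$ are each influenced from their own side and transmission fails in both directions. This has probability

$$b^2(1-q)^2=\Theta(\gamma^2).$$

There are $\Delta d/2=\Theta(d/\gamma^3)$ triangles per seed. Taking the girth large enough proves the theorem. □

For $j=d$, a constant fraction of the spread is non-homologous while $\Gamma/k=\Theta(p^{-2})$. The exponent 3 in Theorem 2 therefore cannot be lowered below 2.

### 5.2 Case Study: Why Symmetry Matters

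Call a network *$\lambda$-symmetric* if $p(u,v)\le\lambda\,p(v,u)$ for all $u,v$. In this subsection all six arcs of every triangle have probability $p$. An influenced node $u$ with two live arcs to the rest of a triangle makes that triangle homologous, so $\Gamma^{\mathcal H}\ge p^2\Gamma$. For any $\lambda>1$, large cascades do not improve on this order.

**Example 1.** Take three complete binary trees of depth $t$. Subdivide every edge into a path of length $\ell$, where $\lambda^{-\ell}\le1/4$. Give downward arcs probability 1 and upward arcs probability $1/\lambda$. Join corresponding leaves into triangles, and let $S$ consist of the three roots. Then $\Gamma(S)=2^t$, while $\kappa k=3/p^2$.

A leaf can be reached from another tree only if, within its own tree, it is reachable from a leaf with a live incoming triangle arc. This has probability at most

$$2p\Big(1+\sum_{i\ge1}2^{i-1}4^{-i}\Big)=3p.$$

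These events are independent for different trees, so each root alone has spread at most $9p^2\,2^t$. Consequently, *every* submodular lower bound $\mu\le\Gamma$ with $\mu(\emptyset)=0$ satisfies $\mu(S)\le27p^2\,\Gamma(S)$.

The same obstacle holds for all efficient algorithms. Our reduction follows the pattern of Feige's coverage reduction [5] and uses dummy questions in the manner of Feige and Kilian [6].

**Theorem 5.** *Fix rationals $\lambda>1$, $0<p<1/3$, $0<\epsilon<1-9p^2$ and $M>0$. Given a TSM instance under IC and a number $Z$, it is NP-hard to distinguish $\mathrm{OPT}\ge Z$ from $\mathrm{OPT}\le(9p^2+\epsilon)Z$. This holds for $\lambda$-symmetric networks with node-disjoint triangles, triangle probabilities $p$, and $\mathrm{OPT}\ge M\kappa k$.*

**Proof.** A Label Cover instance is a biregular bipartite graph on $A\cup B$ with a map $\phi_{ab}:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies the edge $ab$ if $\phi_{ab}$ sends the label of $a$ to the label of $b$. For each $\eta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges [2, 15].

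Choose an integer $L\ge17/\epsilon$, and set $\eta=L^{-3}$, $R=|\Sigma_B|$ and $D=LR$.

*Construction.* Create a *candidate* node $(z,\sigma)$ for each $z\in A^D$ and $\sigma\in\Sigma_A^D$. Let $k=|A|^D$.

A *question* for $b\in B$ is a pair $(z,i)$ in which $z_i$ is a neighbor of $b$. The candidate $(z,\sigma)$ *answers* it with $\phi_{z_ib}(\sigma_i)$. A *test* consists of a node $b$ and an ordered triple of questions for $b$. In a uniformly random test, the questions are independent given $b$, and each tuple $z$ is uniform on $A^D$. Replicate all tests equally until their number $Z$ is at least $k\max(L,M/p^4)$.

For each test and each $c\in\Sigma_B$, create a triangle $u_1u_2u_3$. Join each candidate that answers the $j$-th question with $c$ to $u_j$ by a private path of length $\ell\ge3$. Forward arcs on these paths have probability 1, and backward arcs have probability $1/\lambda$. Choose $\ell$, logarithmic in the instance size, so that the probability that any path is entirely live backward is at most $1/(LR)$. The construction has polynomial size.

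Seeding one candidate for each $z$ reaches a node of some triangle in every test. Hence $\mathrm{OPT}\ge p^2Z\ge M\kappa k$ always holds.

*Completeness.* For each $z$, seed the candidate given by a satisfying labeling. The three answers in every test agree, so $\mathrm{OPT}\ge Z$.

*Soundness.* Let $S$ be any set of $k$ seeds. Moving a seed from the interior of a path to that path's candidate cannot decrease the spread, so assume there are no such seeds. Triangles containing seeds contribute at most $k\le Z/L$. The event that some path is entirely live backward contributes at most $Z/L$. Outside this event, a seedless triangle can be entered only from seeded candidates.

Let $\nu(z)$ be the number of seeded candidates with tuple $z$, so that $\mathbb E\nu\le1$. In a random test, let $z^j$ be the $j$-th tuple and let $\Lambda_j$ be the set of answers that seeded candidates give to the $j$-th question. Then

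$$|\Lambda_j|\le f(z^j),\qquad\text{where } f=\min(\nu,R).$$

A triangle entered at only one node is influenced with probability at most $3p^2$. Therefore

$$\Gamma(S)/Z\le9p^2+3\,\mathbb E|\Lambda_1\cap\Lambda_2|+2/L.\tag{6}$$

First consider tests with $\nu(z^1),\nu(z^2)\le L$. Define a random labeling as follows.

- For $a\in A$, place $a$ at a random position of a random tuple, pick a random seeded candidate for that tuple, and use its label at that position.
- For $b\in B$, draw a random question and use the answer of a random seeded candidate.

Use arbitrary labels when no seeded candidate exists. The expected fraction of satisfied edges is at least $L^{-2}$ times the contribution of these tests to $\mathbb E|\Lambda_1\cap\Lambda_2|$. That contribution is thus at most $L^2\eta=1/L$.

For the other tests, let $\chi$ be the indicator of $\nu>L$. For a function $\psi$ on $A^D$, write $\bar\psi(b)=\mathbb E[\psi(z^1)\mid b]$. The functions $\psi_i=\mathbb E[\psi\mid z_i]-\mathbb E\psi$ are orthogonal, so Jensen's and Bessel's inequalities give

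$$\operatorname{Var}\bar\psi\le\frac1D\sum_i\mathbb E\psi_i^2\le\frac{\operatorname{Var}\psi}{D}.$$

We have $\mathbb Ef\le1$, $\operatorname{Var}f\le R$, $\mathbb E\chi\le1/L$ and $\operatorname{Var}\chi\le1$. These tests therefore contribute at most

$$2\,\mathbb E[\bar f\,\bar\chi]\le2\big(1/L+\sqrt R/D\big)\le4/L.$$

Substituting into (6) gives $\Gamma(S)/Z\le9p^2+17/L\le9p^2+\epsilon$. □

Thus, for small fixed $p$ and large $M$, the ratio $1-1/\mathrm e-12/\sqrt M$ is achievable at $\lambda=1$, whereas approximating the optimum within $9p^2+\epsilon$ is NP-hard for every $\lambda>1$.

### 5.3 Results Under the LT Model

In the *linear threshold* (LT) model, each node $v$ selects at most one live incoming arc, choosing $(u,v)$ with probability $p(u,v)$. With symmetric weights, the large-cascade regime never occurs.

**Lemma 5.** *Under LT with symmetric weights, every set $S$ of $k$ seeds has $\Gamma(S)\le\kappa k/3$. In particular, the triangle bound of Theorem 1 also holds in this model.*

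**Proof.** The probability that $s$ reaches $v$ is the total weight of the simple paths from $s$ to $v$. By symmetry, it equals the probability that $v$ reaches $s$. This is the probability that $v$ is visited by the walk that follows live arcs backward from $s$ until it stops or repeats a node.

Put $y_v=\sum_u p_{uv}^2$. After first arriving at $v$, the walk steps to $u$ with probability $p_{uv}$. Then either $u$ was already visited, or the walk steps back to $v$ with probability $p_{uv}$. So with conditional probability at least $y_v$, the node $v$ is one of the last two distinct nodes visited. It follows that

$$\sum_v\Pr[s\text{ reaches }v]\,y_v\le2.$$

Charging each influenced triangle equally to its three nodes gives

$$\Gamma(S)\le\frac16\sum_v\Pr[v\text{ is influenced}]\sum_{e\ni v}\omega_e\le\frac\kappa6\sum_{s\in S}\sum_v\Pr[s\text{ reaches }v]\,y_v\le\frac{\kappa k}3.$$

Hence $\Gamma-\Gamma^{\mathcal H}\le\Gamma\le\sqrt{\kappa k\Gamma/3}$. □

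## 6 RELATED WORK

### 6.1 Influence Maximization

Kempe et al. [11] established the greedy guarantee for IM, and Lu et al. [13] introduced Sandwich Approximation. Wang et al. [18] applied it to influenced edges and Hu et al. [8] to triangles. Zhou et al. [19] use submodular bounds for motifs under LT. The guarantees of [8, 18] depend on how close the bounds are to the objective on the given instance. To our knowledge, Theorem 1 is the first result showing that the single-seed lower bound becomes exact for large cascades on every symmetric network.

Cao et al. [4] control a different reduction error when propagation is weak, so that multiple exposures are rare. Our bound requires no such assumption. For the ordinary node count, Khanna and Lucier [12] show that greedy exceeds $1-1/\mathrm e$ on undirected networks, and this setting is studied further in [16, 17]. We do not claim that the constant $1-1/\mathrm e$ in Theorem 3 is optimal.

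### 6.2 Percolation Inequalities

Aizenman, Kesten and Newman [1] bounded the probability that two large clusters touch. Hutchcroft's two-ghost inequality [9] extends their method to unimodular transitive graphs with random marks. Lemma 2 is a variant for arbitrary finite weighted graphs and fixed marks. Lemma 3 adapts Gladkov's three-point inequality [7], of which Hutchcroft [10] gives other multi-point extensions. Lemma 4 links these two methods, and it is the step that yields the sharp dependence on the edge probabilities.

## 7 CONCLUSION

Under IC on symmetric networks, triangles that require several seeds have expected weight at most $6\sqrt{\kappa k\Gamma}$, and this order is attained. Optimizing homologous triangles therefore gives a $(1-1/\mathrm e-o(1))$-approximation for GΔIM when $\mathrm{OPT}/(\kappa k)\to\infty$. Any fixed amount of asymmetry destroys this conclusion when triangle probabilities are small.

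One gap remains. For TSM with unboundedly many triangles per edge, Theorems 2 and 4 place the spread per seed that forces almost all influenced triangles to be homologous between the orders $p^{-2}$ and $p^{-3}$. We leave the exact exponent open.
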